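# Which statistics of many populations can be extrapolated?

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey has sampled $m$ populations, and a follow-up will enlarge each sample by a factor of at most $T$. What can be predicted about the enlarged survey when $m$ is large? Raghunathan, Valiant and Zou showed that the number of new elements can be predicted with an accuracy that does not depend on $m$. We determine which presence/absence statistics have this property. They are exactly those of bounded *one-sided sensitivity* $s$, the largest number of observations of an element whose individual deletion changes whether it is counted.

On a domain of size $k$, an explicit linear estimator extrapolates every such statistic by a factor $(\log k)^{\Omega(1/s)}$, for all $m$. When the sensitivity is unbounded, no factor $T>1$ is possible. For monotone statistics the optimal worst-case factor is $\Theta((\log k)^{1/s})$. We also identify the monotone statistics that reach $(\log k)^{1-o(1)}$, and show that all others stop at $O(\sqrt{\log k})$. The exponent comes from a structural theorem: after the change of time $z\mapsto z^s$, the accumulation curve of any monotone statistic is a mixture of single-species discovery curves.

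## 1. Introduction

Predicting what further sampling will reveal is one of the oldest nonparametric problems. With one population, the natural target is the number of new species, and it can be predicted until the sample has grown by a logarithmic factor. Surveys of many populations raise more questions. A geneticist with pilot data from hundreds of cohorts may ask how many variants a larger study will find in some cohort, in at least three cohorts, in two neighbouring cohorts, in exactly one cohort, or in all of them. Ecologists ask the same questions about total, widespread, shared, endemic and core species.

Raghunathan, Valiant and Zou (2017) posed the general problem of predicting a statistic of the present and future samples from $m$ populations. For the number of new elements they proved a guarantee with no dependence on $m$, although an element can occur in $2^m$ different sets of populations. They noted that other statistics are hard to estimate directly, and proposed fitting the joint frequency distribution instead. That method came without a guarantee and was tested on up to four populations. It remained unknown whether independence of $m$ is special to one statistic or follows from a general principle.

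**Our contributions.** We identify that principle. Consider a statistic that counts the elements satisfying some rule, and let $s$ be the largest number of observations of one element whose individual deletion changes the rule's value. For a family of presence/absence rules, with no bound on $m$, the *horizon* is the largest extrapolation factor at which the whole family can be predicted on a domain of size $k$. Theorem 5.3 gives the following classification.

| Family of rules | Horizon |
|---|---|
| unbounded sensitivity | $1$ (no extrapolation) |
| sensitivity at most $s$ | at least $(\log k)^{\Omega(1/s)}$ |
| all monotone rules of sensitivity at most $s$ | $\Theta((\log k)^{1/s})$ |
| monotone, bounded sensitivity, no large matching as a restriction | $(\log k)^{1-o(1)}$ |
| every other monotone family | $O(\sqrt{\log k})$ |

For example, "seen in at least three populations" can be extrapolated almost as far as "seen at all". "Seen in two neighbouring populations" has horizon $\Theta(\sqrt{\log k})$. "Seen in every population" cannot be predicted after a doubling of the samples once $m\ge C\log^6k$.

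All the positive results use the same estimator, a signed combination of the values of the statistic on $O(\log k)$ random subsamples. Its main guarantees also cover rules that depend on counts or that distinguish old observations from new ones.

## 2. Related works

The single-population problem goes back to Fisher, Corbet and Williams (1943) and Good and Toulmin (1956). The logarithmic horizon is due to Orlitsky, Suresh and Wu (2016) and Valiant and Valiant (2016). Polyanskiy and Wu (2019) found the optimal error exponent, and Eriksson (2026) sharpened the logarithmic factors. Hao and Li (2020) treated species that appear a prescribed number of times.

For several populations, the closest result is that of Raghunathan et al. (2017), which corresponds to $s=1$ here. Charikar, Shiragur and Sidford (2019) handle symmetric properties of a constant number of distributions. Shared species have been studied through nonparametric lower bounds (Pan, Chao and Foissner, 2009) and Bayesian models (Shen et al., 2024; Stolf, Rigon and Dunson, 2026). We know of no earlier distribution-free guarantee that is uniform in $m$ for a general class of rules.

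Extrapolating a rarefaction curve is standard practice in ecology (Colwell et al., 2012). That the derivatives of the single-population curve alternate in sign was used by Boneh, Boneh and Caron (1998). Analytic continuation underlies work on population recovery (Moitra and Saks, 2013) and the analysis of Polyanskiy and Wu. Our weights come from the classical use of Blaschke products in optimal recovery (Micchelli and Rivlin, 1977). Our contribution is to bound the curves of general rules in a complex sector that does not shrink with $m$.

Gopalan et al. (2016a,b) proved noise stability and Fourier tail bounds for Boolean functions of small ordinary sensitivity. Those results do not apply here, because "seen somewhere" already has ordinary sensitivity $m$. One-sided *block* sensitivity was studied by Knop et al. (2021), whose decision tree construction we borrow in Appendix C. There we also use a theorem of Yolov (2016). Lemma B.1 combines the planting idea from proofs of the spread lemma (Mossel et al., 2022) with differentiation of a conditional entropy, as in the area theorem of coding theory. Our lower bounds use moment-matched priors (Wu and Yang, 2016) and Markov's inequality in the manner of Nisan and Szegedy (1994).

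## 3. Definitions and examples

Let $D_1,\dots,D_m$ be unknown distributions on a domain of $k\ge2$ elements. As in the analysis of Raghunathan et al., sampling is Poissonized. Element $x$ is observed $\mathrm{Poi}(n_jD_j(x))$ times from population $j$ in period one, and $\mathrm{Poi}(t_jn_jD_j(x))$ times in period two. All counts are independent. The $n_j$ and $t_j\ge0$ are known, and only period one is seen. Put
$$T=1+\max_jt_j>1 .$$

The *record* $X_x$ is the set of observations of $x$ in both periods. Each observation has a *type*, namely its population and period. Let $K\le k$ be the expected number of elements with a nonempty record. We write $X+v$ and $X-v$ for adding and removing one point.

**Definition 3.1 (Rule).** A rule is a $\{0,1\}$-valued function $f$ of a record that depends only on the number of observations of each type and has $f(\emptyset)=0$. Its statistic is $U_f=\sum_xf(X_x)$. The rule is *monotone* if adding observations never decreases it. It is an *incidence rule* if it depends only on the set of populations that appear in the record. An incidence rule is thus a Boolean function of $m$ variables.

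**Definition 3.2 (Sensitivity).** The one-sided sensitivity of $f$, or simply its sensitivity, is
$$s(f)=\sup_X\ \#\{v\in X:\ f(X-v)\ne f(X)\}.$$

For a monotone rule, $s(f)$ is the largest size of a minimal accepted record. For an incidence rule, it suffices to consider records with at most one observation per population.

**Example 3.3.**

- "Seen in at least $r$ populations" and "seen at least $r$ times" are monotone with sensitivity $r$.
- Given a graph on the populations, "seen at both ends of some edge" is monotone with sensitivity $2$.
- "Seen in exactly one population" has sensitivity $2$ and is not monotone.
- Given a ranking of the populations, "the highest-ranked population containing $x$ lies in a given set" has sensitivity $1$.
- "Seen in every population" has sensitivity $m$.

A *restriction* of an incidence rule is obtained by declaring some populations present and some absent. The rule $\mathrm{Tribes}_{M,s}$ divides $Ms$ populations into $M$ tribes of size $s$, and accepts if all the populations of some tribe are present. We call $\mathrm{Tribes}_{M,2}$ the *matching of size $M$*.

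**Definition 3.4 (Risk and horizon).** With $t_j=T-1$ for all $j$, let
$$R_f(k,T)=\sup_{n_1,\dots,n_m}\ \inf_{\hat U}\ \sup_{D_1,\dots,D_m}\ \frac{\mathbb E|\hat U-U_f|}{k}.$$
Fix an accuracy $0<\epsilon<1/320$. For a family $\mathcal F$ of rules, on any numbers of populations, the horizon $T_{\mathcal F}(k)$ is the supremum of the $T>1$ such that $R_f(k,T)\le\epsilon$ for all $f\in\mathcal F$. It is $1$ if there is no such $T$.

## 4. A linear estimator for general rules

**The accumulation curve.** Let $F_x(z)$ be the probability that $f$ accepts $x$ when all sampling intensities, in both periods, are multiplied by $z$. Put $F=\sum_xF_x$. Then $F$ is an entire function and $F(1)=\mathbb EU_f$.

For $z\le1/T$, this scaled experiment can be simulated from the data. Independently for each period-one observation from population $j$, assign it to period one with probability $z$, assign it to period two with probability $zt_j$, and discard it otherwise. Let $U_f(z)$ be the statistic of the simulated records. By Poisson splitting, $\mathbb EU_f(z)=F(z)$.

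**The estimator.** Choose an exponent $\alpha\ge1$ and an integer $L\ge1$. Set $u_i=i/(LT^\alpha)$ for $1\le i\le L$, and $b=\prod_i\frac{1-u_i}{1+u_i}$. Define
$$\hat U=\sum_{i=1}^Lw_i\,U_f\big(u_i^{1/\alpha}\big),\qquad
w_i=(-1)^{L-i}\binom Li\binom{L+i}i\frac{4b\,u_i}{(1-u_i)(1+u_i)^2}.\tag{1}$$
Computing $\hat U$ takes $L$ subsampling passes and $L$ evaluations of $f$ per observed element.

**Performance guarantees.** Write $\|\cdot\|_2$ for the root mean square. The following bounds hold for all $m$, $n_j$, $t_j$ and $D_j$.

**Theorem 4.1 (Monotone rules).** *Let $f$ be monotone with sensitivity at most $s$, and let $\mu=\mathbb EU_f$. With $\alpha=s$,*
$$\|\hat U-U_f\|_2\le5\mu\,e^{-L/T^s}+2\cdot6^L\sqrt\mu .$$

**Theorem 4.2 (All rules).** *Let $f$ have sensitivity at most $s$. With $\alpha=160s$,*
$$\|\hat U-U_f\|_2\le10K\,e^{-L/T^\alpha}+2\cdot6^L\sqrt K .$$

**Theorem 4.3 (Matching-free rules).** *Let $f$ be a monotone incidence rule of sensitivity at most $s$, no restriction of which is the matching of size $M$. For every $\alpha>1$,*
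$$\|\hat U-U_f\|_2\le C(s,M,\alpha)\,K\,e^{-L/T^\alpha}+2\cdot6^L\sqrt K .$$

Take $L=\lceil(\log k)/8\rceil$, so that $6^L\le6k^{1/4}$. Since $\mu\le K\le k$, each theorem gives
$$\|\hat U-U_f\|_2\le C\,k^{1-1/(8T^\alpha)},\tag{2}$$
with $C=17$, $C=22$ and $C=C(s,M,\alpha)+12$ respectively.

**Remark 4.4 (relative error).** Theorem 4.1 involves only the size of the quantity being predicted. With $L=\frac18\log\mu+O(1)$, the relative error is $O(\mu^{-1/(8T^s)})$, however large the domain.

**Remark 4.5 (new elements).** Let $g$ be monotone with sensitivity at most $s$, and let $h$ be the rule "seen in period one". The rule "new and accepted by $g$" equals $(g\vee h)-h$, a difference of two monotone rules of sensitivity at most $s$. Since (1) is linear in $f$, this rule satisfies (2) with $\alpha=s$ and $C=34$. The case $s=1$ recovers the logarithmic, $m$-independent horizon of Raghunathan et al., with a smaller constant in the exponent.

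*Outline of the proofs* (details are in Appendices A–C). The weights in (1) continue a function of $u=z^\alpha$ from $(0,T^{-\alpha}]$ to $u=1$. They work whenever that function is controlled on the half-plane $\operatorname{Re}u>0$. We must therefore bound $F$ in the sector $|\arg z|<\pi/(2\alpha)$, uniformly in $m$. For monotone rules this follows from an exact representation.

**Theorem 4.6 (Change of time).** *If $f$ is monotone with sensitivity at most $s$, then for every $x$ there is a probability measure $\nu_x$ on $[0,\infty)$ such that*
$$F_x(z)=\int\big(1-e^{-\xi z^s}\big)\,\nu_x(d\xi)\qquad(z\ge0).$$

Thus, in the time $z^s$, an element becomes accepted just as a species of random abundance is discovered in a single population. Equivalently, the probability that a Poisson sample of intensity $z$ contains no edge of a hypergraph of rank $s$ is a completely monotone function of $z^s$.

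For general rules we bound the Taylor coefficients of $F$. For a record $X$ and $S\subseteq X$, let
$$c_S(X)=\sum_{W\subseteq S}(-1)^{|S\setminus W|}f(X\setminus W),\qquad
\ell_r(f)=\sup_X\sum_{S\subseteq X,\ |S|=r}|c_S(X)| .$$

**Theorem 4.7 (Coefficient bound).** *If $f$ has sensitivity at most $s$, then $\ell_r(f)\le\frac12(80s)^r$ for all $r\ge1$.*

## 5. The limits of extrapolation

In this section $k\ge k_0$, where $k_0$ and $C$ are absolute constants. First, the exponent in Theorem 4.1 cannot be improved.

**Theorem 5.1.** *Let $T^s\ge20000$. If an incidence rule $f$ has $\mathrm{Tribes}_{M,s}$ as a restriction, with $M\ge8(4sT)^s\log k$, then*
$$R_f(k,T)\ge\tfrac1{320}\,k^{-4000/T^s}.$$
*With $s=1$, this bound holds for every nonzero incidence rule.*

Together with (2), this shows that the worst-case minimax risk of monotone rules of sensitivity $s$ is $k^{-\Theta(1/T^s)}$, up to constant factors, whenever $T^s\ge20000$. For fixed $s$, the obstruction at the horizon needs only $O(\log^2k)$ populations.

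Second, every incidence rule of large sensitivity is hard.

**Theorem 5.2.** *If an incidence rule $f$ satisfies $s(f)^{1-1/T}\ge C\log^3k$, then $R_f(k,T)\ge1/200$.*

These bounds combine into our main result.

**Theorem 5.3 (Classification).** *Let $\mathcal F$ be a nonempty family of nonzero incidence rules, and let $s=\sup_{f\in\mathcal F}s(f)$.*

1. *If $s=\infty$, then $T_{\mathcal F}(k)=1$ for every $k\ge k_0$.*
2. *If $s<\infty$, then $T_{\mathcal F}(k)=\Omega((\log k)^{1/(160s)})$.*
3. *If $s<\infty$ and the rules are monotone, then $T_{\mathcal F}(k)=\Omega((\log k)^{1/s})$. For the family of all monotone incidence rules of sensitivity at most $s$, the horizon is $\Theta((\log k)^{1/s})$.*
4. *Suppose $s<\infty$ and the rules are monotone. If matchings of every size occur as restrictions of rules in $\mathcal F$, then $T_{\mathcal F}(k)=O(\sqrt{\log k})$. Otherwise $T_{\mathcal F}(k)=(\log k)^{1-o(1)}$.*

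*Proof.* Part 1 follows from Theorem 5.2.

By (2), the risk is at most $\epsilon$ whenever $T^\alpha\le\log k/(8\log(C/\epsilon))$. Theorems 4.2, 4.1 and 4.3 therefore give the lower bounds on the horizon in parts 2, 3 and 4. In part 4, $\alpha>1$ is arbitrary.

If $\mathrm{Tribes}_{M,j}$ occurs as a restriction for every $M$, Theorem 5.1 makes the risk exceed $\epsilon$ once $T^j$ exceeds a constant multiple of $\log k$. The cases $j=s$ and $j=2$ give the upper bounds in parts 3 and 4. The last sentence of Theorem 5.1 gives $T_{\mathcal F}(k)=O(\log k)$ for every family. ∎

**Example 5.4.** Consider "seen at both ends of some edge" over a class of graphs. Its matching restrictions are the induced matchings of the graphs. The horizon is therefore $(\log k)^{1-o(1)}$ if induced matchings have bounded size, as in complete or complete bipartite graphs. Otherwise, as for paths and grids, it is $\Theta(\sqrt{\log k})$.

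## 6. Discussion

The number of populations limits extrapolation of a presence/absence statistic to $T=1$ exactly when it forces the sensitivity to grow without bound. When the sensitivity is bounded, the joint frequency distribution need not be estimated, because the statistic's own rarefaction curve suffices. For monotone rules of a given sensitivity, no other estimator has a worst-case horizon of larger order.

Our results concern Poisson sampling and worst-case distributions, and we have not optimized constants. Two questions remain open. For non-monotone rules, the worst-case horizon lies between $(\log k)^{1/(160s)}$ and $(\log k)^{1/s}$, and we do not know its exact exponent. For monotone families, we have shown that no exponent lies strictly between $1/2$ and $1$. We do not know whether every positive exponent is the reciprocal of an integer.

## A. Proof of Theorems 4.6 and 4.1

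We first reduce the analysis of the estimator to a bound on $F$.

**Lemma A.1.** *Suppose $|F(u^{1/\alpha})|\le\Gamma|1+u|$ for $\operatorname{Re}u>0$, and $F(z)\le V$ for $0\le z\le1$. Then*
$$\|\hat U-U_f\|_2\le2\Gamma e^{-L/T^\alpha}+2\cdot6^L\sqrt V .$$

*Proof.* Let $G(u)=F(u^{1/\alpha})/(1+u)$ and $B(u)=\prod_i\frac{u-u_i}{u+u_i}$. Then
$$b=B(1)\le e^{-2\sum_iu_i}\le e^{-L/T^\alpha},\qquad
\frac1{B'(u_i)}=2u_i\prod_{j\ne i}\frac{i+j}{i-j}=(-1)^{L-i}u_i\binom Li\binom{L+i}i .$$
Put $\zeta=(u-1)/(u+1)$, so that $d\zeta/\zeta=2\,du/(u^2-1)$. For $\rho<1$ close to $1$, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{b\,G(u)}{B(u)}\frac{d\zeta}\zeta
=G(1)-\sum_i\frac{2b\,G(u_i)}{(1-u_i^2)B'(u_i)}
=\frac12\Big(F(1)-\sum_iw_iF(u_i^{1/\alpha})\Big).$$
As $\rho\uparrow1$, $|B|\to1$ uniformly on the contour. So the bias is at most $2\Gamma b$.

Since $b\le1-u_i$ and $4u_i\le(1+u_i)^2$,
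$$\sum_i|w_i|\le\sum_i\binom Li2^{L+i}\le6^L.$$
Each $U_f(z)$, and $U_f$ itself, is a sum of independent indicators with total mean at most $V$. Each therefore has standard deviation at most $\sqrt V$. By the triangle inequality, $\hat U-U_f$ has standard deviation at most $(6^L+1)\sqrt V$. ∎

*Proof of Theorem 4.6.* Give each observation an independent uniform mark in $[0,1]$. At scale $z$, the record of $x$ is then a Poisson process $X$ of intensity $z\kappa$ on $E=\{\text{types}\}\times[0,1]$, where $\kappa$ is finite and non-atomic.

Call $\mathcal H$ *admissible* if it is a Borel family of subsets of $E$ of size at most $s$. It may contain the empty set. A set *avoids* $\mathcal H$ if it contains no member of $\mathcal H$. Let
$$P_{\mathcal H}(z)=\mathbb P(X\text{ avoids }\mathcal H)
=e^{-z\kappa(E)}\sum_{n\ge0}\frac{z^n}{n!}\,\kappa^n\big\{y:\{y_1,\dots,y_n\}\text{ avoids }\mathcal H\big\}.$$
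These functions are entire and satisfy $|P_{\mathcal H}(z)|\le e^{2|z|\kappa(E)}$ for all $\mathcal H$. This justifies the differentiations under the integral below. We show that $Q_{\mathcal H}(u)=P_{\mathcal H}(u^{1/s})$ is completely monotone for every admissible $\mathcal H$.

Differentiating the series gives
$$-P_{\mathcal H}'(z)=\int\mathbb P(X\text{ avoids }\mathcal H,\ X+v\text{ does not})\,\kappa(dv).$$
Fix a Borel total order $\prec$ on finite subsets of $E$. On the event above, there is a unique $\prec$-first set $A\subseteq X$ with $A+v\in\mathcal H$, and $|A|\le s-1$. We sum over $A$ using the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). For measurable $\phi\ge0$, it states that
$$\mathbb E\sum_{A\subseteq X,\,|A|=j}\phi(A,X)=\frac{z^j}{j!}\int\mathbb E\,\phi(A,X\cup A)\,\kappa^j(dA).$$
Given $A+v\in\mathcal H$, the conditions on $X\cup A$ are that it avoids $\mathcal H$ and contains no $A'\prec A$ with $A'+v\in\mathcal H$. Together they say that $X$ avoids
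$$\mathcal H_{v,A}=\{e\setminus A:e\in\mathcal H\}\ \cup\ \{A'\setminus A:\ A'\prec A,\ A'+v\in\mathcal H\}.$$
This family is again admissible. Substituting $z=u^{1/s}$, we obtain
$$-Q_{\mathcal H}'(u)=\frac1s\sum_{j=0}^{s-1}\frac{u^{-(s-1-j)/s}}{j!}\iint\mathbf 1\{A+v\in\mathcal H\}\,Q_{\mathcal H_{v,A}}(u)\,\kappa^j(dA)\,\kappa(dv).\tag{3}$$

Every power of $u$ in (3) has a nonpositive exponent, so it is completely monotone. Suppose $(-1)^iQ_{\mathcal H}^{(i)}\ge0$ on $(0,\infty)$ for all $i\le n$ and all admissible $\mathcal H$. This holds for $n=0$. Differentiating (3) $n$ times by Leibniz's rule gives the same inequality for $i=n+1$. Hence every $Q_{\mathcal H}$ is completely monotone.

The minimal records accepted by $f$ form an admissible family $\mathcal H$, with $P_{\mathcal H}=1-F_x$ and $P_{\mathcal H}(0)=1$. By Bernstein's theorem, $Q_{\mathcal H}$ is the Laplace transform of a probability measure $\nu_x$. ∎

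*Proof of Theorem 4.1.* Let $\nu=\sum_x\nu_x$. By analytic continuation, $F(u^{1/s})=\int(1-e^{-\xi u})\,\nu(d\xi)$ on $\operatorname{Re}u>0$. On that half-plane $|1+u|\ge\max(1,|u|)$, so
$$|1-e^{-\xi u}|\le\min(2,\xi|u|)\le|1+u|\min(2,\xi)\le\tfrac52|1+u|(1-e^{-\xi}).$$
Lemma A.1 applies with $\Gamma=\frac52\mu$. Since $F$ is increasing, we may take $V=\mu$. ∎

## B. Proof of Theorems 4.7 and 4.2

Fix a record $X$ and write $g(W)=f(X\setminus W)$ for $W\subseteq X$. Call $v\notin W$ *sensitive at $W$* if $g(W+v)\ne g(W)$. At most $s$ points are sensitive at any $W$.

**Lemma B.1.** *For $r\ge1$, let $\mathcal A$ be the family of $r$-element sets $G\subseteq X$ such that $g(G-v)\ne g(G)$ for all $v\in G$. Then $|\mathcal A|\le(20s)^r$.*

*Proof.* We use the following stability property. Start from any set, and add the points of any fixed pool at independent rate-one exponential times. The value of $g$ changes at rate at most $s$. So it changes by time $t$ with probability at most $st$.

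Assume $\mathcal A\ne\emptyset$. Let $Y_0$ be a uniform member of $\mathcal A$, and obtain $Y_t$ by adding each other point of $X$ at rate one. Define
$$Z(Y)=\#\{G\in\mathcal A:G\subseteq Y\},\qquad Z_v(Y)=\#\{G\in\mathcal A:G\setminus Y=\{v\}\},$$
and let $h(t)=\mathbb E\log Z(Y_t)$. Then $h(0)=0$.

Let $p=1-e^{-t}$, and let $\mathbb P_p$ be the product measure of density $p$ on subsets of $X$. Then
$$\mathbb P(Y_t=Y)=\frac{Z(Y)\,\mathbb P_p(Y)}{|\mathcal A|\,p^r}.\tag{4}$$
Thus $\mathbb E[1/Z(Y_t)]\le1/(|\mathcal A|p^r)$, and Jensen's inequality gives
$$h(t)\ge\log(|\mathcal A|\,p^r).\tag{5}$$

For an upper bound, write $y_v=Z_v(Y_t)/Z(Y_t)$. Since $Z(Y+v)=Z(Y)+Z_v(Y)$,
$$h'(t)=\mathbb E\sum_{v\notin Y_t}\log(1+y_v).$$
For any choice of sets $J(Y)\subseteq X\setminus Y$, equation (4) implies
$$\mathbb E\sum_{v\in J(Y_t)}y_v\le\frac{1-p}p\cdot\frac1{|\mathcal A|}\sum_{G\in\mathcal A}\sum_{v\in G}\mathbb P\big(v\in J((G-v)\cup W)\big),\tag{6}$$
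where $W$ is a $p$-random subset of $X\setminus G$. Note that $(1-p)/p\le1/t$.

*Insensitive points.* Suppose $v\in G$ is not sensitive at $(G-v)\cup W$. Since $g(G-v)\ne g(G)$, adding $W$ has changed $g$ at one of $G-v$ and $G$. By stability, this has probability at most $2st$. By (6) and $\log(1+y)\le y$, insensitive points contribute at most $2rs$ to $h'(t)$.

*Sensitive points.* Taking $J(Y)=X\setminus Y$ in (6) gives $\mathbb E\sum_vy_v\le r/t$. There are at most $s$ sensitive points, so by concavity they contribute at most
$$s\log\Big(1+\frac r{st}\Big)\le rs\log\Big(1+\frac1{st}\Big).$$

Integrating up to $t=1/(2s)$,
$$h\Big(\frac1{2s}\Big)\le r+r\int_0^{1/2}\log(1+1/y)\,dy\le2r.$$
At this time $p\ge(1-e^{-1/2})/s>0.39/s$. By (5), $|\mathcal A|\le(e^2s/0.39)^r\le(20s)^r$. ∎

*Proof of Theorem 4.7.* Suppose $S\ne\emptyset$ and $c_S(X)\ne0$. Then $g$ is not constant on the subsets of $S$. So $S$ contains an inclusion-minimal set $G$ with $g(G)\ne g(\emptyset)$, and this $G$ satisfies the condition of Lemma B.1. Splitting the sum that defines $c_S$ gives
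$$c_S(X)=\sum_{W\subseteq G}(-1)^{|G\setminus W|}\,c_{S\setminus G}(X\setminus W).$$
Summing absolute values over $G$, $W$ and $S\setminus G$ yields
$$\ell_r\le\sum_{j=1}^r(20s)^j\,2^j\,\ell_{r-j}.$$
Since $\ell_0\le1$, induction gives $\ell_r\le2^{r-1}(40s)^r$. ∎

**Lemma B.2.** *Suppose $\sum_{r\ge0}\ell_r(f)\rho^r\le A$, where $0<\rho<1$ and $A\ge2$. If $\alpha\ge\pi/(2\arcsin\rho)$, then Lemma A.1 applies with $\Gamma=1.6AK$ and $V=K$.*

*Proof.* By Möbius inversion, $f(X\setminus W)=\sum_{S\subseteq W}c_S(X)$. Let $X$ be the record of $x$ at scale $y>0$, and delete each observation independently with probability $w$. For $0\le w<\rho$ this gives
$$F_x(y(1-w))=\mathbb E\sum_{S\subseteq X}c_S(X)\,w^{|S|}.$$
The right side is analytic and bounded by $A$ on $|w|<\rho$, so the identity extends to that disc. As $y$ varies, the points $y(1-w)$ cover the sector $|\arg z|<\arcsin\rho$. Hence $|F_x|\le A$ on this sector.

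Let $\lambda_x$ be the expected size of $X_x$. If $z$ lies in the sector and $\lambda_x|z|\le1$, then $f(\emptyset)=0$ gives $|F_x(z)|\le e^{\lambda_x|z|}-1\le2\lambda_x|z|$. Therefore, throughout the sector,
$$|F_x(z)|\le A\min(1,\lambda_x|z|)\le1.6A\max(1,|z|)(1-e^{-\lambda_x}).$$
If $\operatorname{Re}u>0$, then $z=u^{1/\alpha}$ lies in the sector and $\max(1,|z|)\le|1+u|$. Summing over $x$ and using $K=\sum_x(1-e^{-\lambda_x})$ gives the value of $\Gamma$. Finally, $F(z)\le K$ on $[0,1]$ because accepted records are nonempty. ∎

*Proof of Theorem 4.2.* By Theorem 4.7, Lemma B.2 applies with $\rho=1/(100s)$ and $A=3$. The choice $\alpha=160s$ is allowed because $\pi/(2\arcsin\rho)\le50\pi s$. ∎

## C. Proof of Theorem 4.3

We show that $\ell_r(f)\le\exp(C\log^2(r+1))$ for $r\ge1$, where $C$ depends only on $s$ and $M$. The series in Lemma B.2 is then bounded for every $\rho<1$, and $\rho=\sin(\pi/(2\alpha))$ proves the theorem.

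The minimal accepted sets of a monotone Boolean function form a *clutter*. Its restrictions correspond to the minors of that clutter. We use the following result.

**Fact (Yolov, 2016, Theorem 1.5).** *A clutter $H$ of rank $q\ge2$ that has no matching of size $M$ as a minor has at most*
$$\sum_{i=0}^{(M-1)(2q-3)2^{q-2}}\binom{|H|}i\binom q2^i$$
*minimal transversals.*

A clutter of rank one has a single minimal transversal.

Fix a record $X$ with $f(X)=1$; otherwise all $c_S(X)$ vanish. Let $H$ be the clutter of minimal accepted subsets of $X$. Then $f(X\setminus W)=0$ exactly when $W$ is a transversal of $H$.

*Few observations matter.* Let $V$ be the union of the minimal transversals of $H$ of size at most $r$. Suppose $|S|=r$ and $c_S(X)\ne0$. Then $W\mapsto f(X\setminus W)$, on subsets of $S$, depends on every point of $S$. So every point of $S$ lies in a minimal transversal contained in $S$, and $S\subseteq V$.

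We bound $|V|$ by the standard sunflower reduction. By the Erdős–Rado lemma, more than $j!\,r^j$ sets of size $j$ include a sunflower with $r+1$ petals. Replacing that sunflower by its kernel does not change the transversals of size at most $r$. When no replacement is possible, the remaining sets cover at most $\sum_{j\le s}j\cdot j!\,r^j$ points, and they cover $V$. Hence $n:=|V|\le(s+1)!\,r^s$.

*Few transversals matter.* Fix the observations outside $V$ as present. This leaves a monotone function on $V$ with the same coefficients $c_S$ for $S\subseteq V$. We may assume it is not constant. Its clutter has rank at most $s$ and at most $(n+1)^s$ edges.

This clutter has no matching of size $M$ as a minor. Indeed, two free observations from one population enter the function only through their disjunction, which is true of no two variables of a matching. So such a minor would use distinct populations and would be a restriction of $f$. By the Fact, the number $N$ of minimal transversals is at most $(n+1)^{O(1)}$.

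*A decision tree.* While the current function is not constant, any one of its edges meets all its minimal transversals. Query a point of that edge lying in at least a $1/s$ fraction of them. If the point is present, those transversals are eliminated. If it is deleted, the number of minimal transversals does not increase. So every path has at most $D=1+s\log N$ answers "present", and there are at most $(n+1)^D$ leaves.

In the variables $w_v=\mathbf 1\{v\in W\}$, the indicator of a leaf is a monomial times at most $D$ factors $1-w_v$. The $c_S$ are the coefficients of the multilinear polynomial computed by the tree. Hence
$$\sum_{S\subseteq V}|c_S(X)|\le(2n+2)^D\le\exp(C\log^2(r+1)).\qquad∎$$

## D. Proof of Theorems 5.1 and 5.2

Throughout, $k$ is large, $d=\lceil3\log k\rceil\le4\log k$, and $t_j=T-1$. The *intensity* of $x$ in population $j$ means $n_jD_j(x)$.

**Lemma D.1.** *Let $g$ be a restriction of an incidence rule $f$. For each $\xi\in[0,\Lambda]$, suppose we are given a random vector of intensities for the free populations of $g$, bounded uniformly in $\xi$. Let $P_\xi$ be the law of the period-one counts of an element with these intensities. Let $\psi(\xi)$ be the probability that $g$ accepts it after both periods. Assume the following.*

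1. *$P_\xi$ is within total variation $k^{-3}$ of the image of a law $Q_\xi$ under a Markov kernel that does not depend on $\xi$. For some $\xi_0\in\{0,\Lambda\}$, the likelihood ratios $q_\xi=dQ_\xi/dQ_{\xi_0}$ satisfy*
$$\mathbb E_{\xi_0}[q_\xi q_{\xi'}]=\sum_{j\ge0}\gamma_j(\xi-\xi_0)^j(\xi'-\xi_0)^j,\qquad0\le\gamma_j\Lambda^{2j}\le\frac{(d/8)^j}{j!}.$$
2. *$\psi$ is continuous, and its uniform distance on $[0,\Lambda]$ from the polynomials of degree at most $d$ is at least $\delta\ge k^{-1/4}$.*

*Then $R_f(k,T)\ge\delta/20$.*

*Proof.* By the duality for best uniform approximation, there are probability measures $\pi_0,\pi_1$ on $[0,\Lambda]$ with equal moments up to order $d$ and $|\int\psi\,d(\pi_1-\pi_0)|\ge2\delta$. Write $Q_{\pi_i}$ for the mixtures. By Cauchy–Schwarz and assumption 1,
$$4\,\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})^2\le\sum_{j>d}\gamma_j\Big(\int(\xi-\xi_0)^j\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j>d}\Big(\frac e8\Big)^j\le e^{-d}\le k^{-3}.$$

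Under hypothesis $i\in\{0,1\}$, give each of $k-1$ elements an independent $\xi\sim\pi_i$ and the corresponding random intensities. Give them intensity zero in populations that the restriction declares absent. In populations it declares present, give them a fixed intensity so large that their acceptance probabilities $a_0,a_1$ under $f$ differ by at least $\delta$.

Set every $n_j=n$, and put the remaining mass of each $D_j$ on the last element. Since $\mathrm{KL}(\mathrm{Poi}(n-y)\,\|\,\mathrm{Poi}(n))\le y^2/n$, for large $n$ its counts are within total variation $0.05$ of $\mathrm{Poi}(n)^{\otimes m}$, whatever the other intensities. The two laws of the data are then within total variation
$$0.1+k(2k^{-3}+k^{-3/2})\le0.2.$$

Consequently, under one of the hypotheses, any estimator is at least $\delta(k-1)/2$ from $(k-1)a_i$ with probability at least $0.4$. Under hypothesis $i$, $U_f$ is within $1$ of a $\mathrm{Bin}(k-1,a_i)$ variable. By Chebyshev's inequality, it is within $\delta k/8$ of $(k-1)a_i$ with probability at least $0.9$. The error is therefore at least $\delta k/4$ with probability at least $0.3$. ∎

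**Lemma D.2.** *For $\tau\ge100$, the uniform distance on $[0,d/8]$ between $e^{-\tau\xi}$ and the polynomials of degree at most $d$ is at least $\frac18e^{-500d/\tau}$.*

*Proof.* Let $P$ have degree at most $d$ and error $\delta\le1$, so that $\|P\|_\infty\le2$. V. Markov's inequality gives
$$\|P^{(r)}\|_\infty\le2\,(16/d)^r\,d^{2r}/r!\le2(16ed/r)^r .$$
Take $r=\lceil350d/\tau\rceil$ and the step $h=(\log2)/\tau$, so that $rh\le d/8$. The $r$-th forward difference at $0$ has absolute value $2^{-r}$ for $e^{-\tau\xi}$. For $P$, it is at most $h^r\|P^{(r)}\|_\infty\le2\cdot8^{-r}\le2^{-r}/2$. Hence $2^r\delta\ge2^{-r}/2$, and $\delta\ge\frac12 4^{-r}\ge\frac18e^{-500d/\tau}$. ∎

*Proof of Theorem 5.1.* We construct intensities for which partly observed tribes carry no information. Put
$$\Lambda=d/8,\qquad\eta=\frac1{sT},\qquad p=1-e^{-\eta},\qquad p'=1-e^{-T\eta},\qquad\tau=(p'/p)^s.$$
Then $\eta/2\le p\le\eta$ and $\tau\ge T^s(1-\frac1{2s})^s\ge T^s/2$.

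Given $\xi\in[0,\Lambda]$, set $\beta_{[s]}=\xi/p^s$. For nonempty $A\subsetneq[s]$, set
$$\beta_A=\frac{\Lambda+\xi(p-1)^{s-|A|}}{p^s}\in\big[0,\,2\Lambda/p^s\big].$$
Independently for each nonempty $A\subseteq[s]$, create $\mathrm{Poi}(\beta_A)$ copies of $A$. Assign all the copies to distinct, uniformly random tribes. In a tribe assigned $A$, the populations indexed by $A$ get intensity $\eta$. All other intensities are zero.

If there are more than $M$ copies, set all intensities to zero instead. The expected number of copies is at most $2^{s+1}\Lambda/p^s\le(4sT)^s\log k\le M/8$. So this exception has probability at most $(e/8)^M\le k^{-3}$.

First ignore the exception. In period one, each member of a copy is seen independently with probability $p$. By Poisson splitting, the numbers of copies with each nonempty visible set $B$ are independent Poisson variables, with means
$$\sum_{A\supseteq B}\beta_A\,p^{|B|}(1-p)^{|A\setminus B|}.$$
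The coefficient of $\xi$ in this mean is
$$p^{|B|-s}\sum_{A\supseteq B}(p-1)^{s-|A|}(1-p)^{|A\setminus B|}=p^{|B|-s}\big((p-1)+(1-p)\big)^{s-|B|},$$
which vanishes unless $B=[s]$. For $B=[s]$ the mean is $\xi$.

Given these numbers, the visible copies occupy uniformly random distinct tribes. Their nonzero counts are independent $\mathrm{Poi}(\eta)$ variables conditioned to be positive. So, up to the exception, the data are generated from $Q_\xi=\mathrm{Poi}(\xi)$ by a kernel that does not depend on $\xi$. With $\xi_0=\Lambda$,
$$\mathbb E_{\xi_0}[q_\xi q_{\xi'}]=\exp\big((\xi-\Lambda)(\xi'-\Lambda)/\Lambda\big),$$
so assumption 1 of Lemma D.1 holds.

After both periods, the number of fully observed copies of $[s]$ is $\mathrm{Poi}(\beta_{[s]}p'^s)=\mathrm{Poi}(\tau\xi)$. Thus $|\psi(\xi)-(1-e^{-\tau\xi})|\le k^{-3}$. By Lemma D.2, assumption 2 holds with $\delta=\frac1{16}k^{-4000/T^s}$. This is at least $k^{-1/4}$ for large $k$, because $T^s\ge20000$. Lemma D.1 gives the stated bound.

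Finally, every nonzero incidence rule has a restriction equal to a single variable. Give that population the deterministic intensity $\xi$. Then $P_\xi=\mathrm{Poi}(\xi)$ and $\psi(\xi)=1-e^{-T\xi}$, and the same two lemmas give the bound with $s=1$. ∎

*Proof of Theorem 5.2.* Let $s=s(f)$. There is a restriction $g$ to $s$ populations that takes one value $a\in\{0,1\}$ when all are present, and the value $1-a$ whenever exactly one is absent.

Let $\Lambda=10d^2$, which is at most $s$ when $C$ is large. Choose $\eta$ with $e^{-T\eta}=1/(100s)$, and put $\sigma=e^{-\eta}$. Given $\xi\in[0,\Lambda]$, give each free population, independently, intensity $0$ with probability $\xi/s$ and intensity $\eta$ otherwise.

The number of free populations with no period-one observation is sufficient for $\xi$. Its law is $Q_\xi=\mathrm{Bin}(s,\sigma+(1-\sigma)\xi/s)$. With $\xi_0=0$,
$$\mathbb E_0[q_\xi q_{\xi'}]=\Big(1+\frac{(1-\sigma)\xi\xi'}{s^2\sigma}\Big)^s,\qquad\text{so}\qquad0\le\gamma_j\le\frac{(s\sigma)^{-j}}{j!}.$$
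For large $C$ we have $s\sigma\ge s^{1-1/T}/100\ge800d^3$. Hence $\Lambda^2/(s\sigma)\le d/8$, and assumption 1 of Lemma D.1 holds.

After both periods, each free population is absent independently with probability $\xi/s+(1-\xi/s)/(100s)$. At $\xi=0$, all are present with probability at least $0.99$, so $|\psi(0)-a|\le0.01$. For some $\xi_1\in[0,1]$ the absence probability is $1/s$. Exactly one population is then absent with probability $(1-1/s)^{s-1}\ge1/e$, so $|\psi(\xi_1)-a|\ge1/e$. Thus $|\psi(\xi_1)-\psi(0)|>0.35$.

Suppose a polynomial $P$ of degree at most $d$ were within $0.1$ of $\psi$ on $[0,\Lambda]$. Then $|P(\xi_1)-P(0)|>0.15$. But $|P-\frac12|\le0.6$ on this interval, so Markov's inequality gives $|P'|\le0.6\cdot2d^2/\Lambda=0.12$, a contradiction. Assumption 2 therefore holds with $\delta=0.1$, and Lemma D.1 gives $R_f(k,T)\ge1/200$. ∎
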